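# When Is Risk Aversion Free in Multi-Agent Bandits? Laminar Eligibility and Expected Utility

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a risk-aware multi-agent multi-armed bandit (MAMAB), a platform repeatedly assigns agents with different eligible arm sets to capacity-limited arms. It scores each agent's revenue stream by a risk criterion and maximizes the total score. In this paper, we determine when it can keep the risk-neutral minimax regret $\tilde O(\sqrt T)$, for all Lipschitz criteria satisfying a mild non-degeneracy condition. Against the best fixed assignment, this is possible exactly when the criterion is concave in mixtures, or when it is quasiconcave and the eligible sets are *laminar*. In every other case the regret is $\tilde\Theta(T^{2/3})$. Against the optimal policy, square-root regret is possible on all laminar systems exactly when the criterion is concave or is an increasing convex function of an *expected utility*. Every other criterion fails on a system with two agent classes and four arms. Hence entropic risk is the only risk-averse, cash-additive criterion with square-root regret on all laminar systems, and two crossing eligible sets rule out every risk-averse criterion.

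**KEYWORDS:** Multi-agent bandits, risk criteria, minimax regret, laminar families

## 1 INTRODUCTION

### 1.1 Motivations

A classical bandit learner cares only about its total reward. A risk-aware learner also cares about how its rewards vary over time. Shao, Ye, and Lui [1] brought this concern to platforms with many agents. In their model, arms have capacities, some arms are reserved for VIP agents, and the platform adds up the mean-variance (MV) of each agent's revenue stream. They state logarithmic regret bounds whose constants diverge as the gaps between arms close. This leaves a basic question open. How much does risk awareness slow down learning, and how does the answer depend on who may pull which arm?

For a risk-neutral platform, only the number of agents on each arm matters. For a risk-aware platform, it also matters *who* is there, because moving an agent between unlike arms makes its stream more variable.

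Consider two workers and a valuable task $A$ with one place. Worker 1 can also do task $B$, and worker 2 can also do task $C$. If $B$ is slightly better than $C$, worker 2 should hold $A$. Otherwise worker 1 should. A tiny revision of the platform's estimates thus calls for a large change in both streams. The difficulty disappears if worker 1 is also eligible for $C$, since worker 2 can then hold $A$ throughout.

We show that this configuration is the only obstruction that eligibility creates when the benchmark is a fixed assignment. The optimal policy, however, may also let agents share arms over time. This creates a second obstruction, which appears already in the VIP model of [1]. A risk-averse criterion avoids it only by obeying the von Neumann–Morgenstern independence axiom.

### 1.2 Contributions

Our results are the following.

- *Square-root regret under laminar eligibility:* If any two eligible sets are nested or disjoint, a simple index rule has regret $\tilde O(\sqrt{MNT})$ against fixed assignments for every quasiconcave criterion. Here $N$ is the number of agents and $M$ is the total capacity (Theorem 2).
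- *Classification of criteria and eligibility profiles:* We determine the minimax exponent against fixed assignments for every such pair (Theorem 3). In the slow regime, the worst-case rate over systems is $\tilde\Theta(M^{1/3}(NT)^{2/3})$ (Proposition 3).
- *Characterization of expected utility by learnability:* We identify all criteria that admit square-root regret against the optimal policy on every VIP system (Theorem 4). Among risk-averse cash-additive criteria, only entropic risk does (Corollary 1).

## 2 RELATED WORK

We discuss three lines of work: (1) risk-aware bandits, (2) multi-agent bandits, and (3) the structure of risk criteria.

Sani *et al.* [2] introduced the MV of the reward stream, and Vakili and Zhao [3] proved that its minimax exponent is $2/3$. Our lower bound for non-quasiconcave criteria is a one-agent argument that follows theirs. Our main subject is the quasiconcave criteria, which cause no difficulty for one agent. Maillard [4] studied entropic risk, and Cassel *et al.* [5] studied general criteria of the empirical distribution. Agrawal and Devanur [6] obtained square-root regret for concave objectives; see also [7]. Algorithm 1 combines their optimistic planning with explore-then-commit.

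Kveton *et al.* [8] and Wang *et al.* [9] treated matroid constraints and shareable arms under risk neutrality. Matching by upper confidence bounds and serial dictatorship appear in [10, 11], and Kunisetty and Ghosh [12] considered matching markets with prospect-theoretic preferences. Shao *et al.* [1] serve non-VIPs before VIPs, and Algorithm 2 extends that order. To our knowledge, no earlier work relates the minimax exponent of this problem to the eligibility structure.

Debreu and Koopmans [13] showed that a quasiconcave separable sum must have nearly concave summands, which suggests that several agents should behave differently from one. Nagumo [14] characterized translation-equivariant quasi-arithmetic means. Embrechts *et al.* [15] characterized entropic risk as the only risk measure that is both elicitable and Bayes. Lemma 5 and the last step of Corollary 1 are versions of these two results. What is new here is that a regret requirement forces their hypotheses.

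## 3 SYSTEM MODEL

We describe the arms and agents in Section 3.1, the criteria in Section 3.2, and the regret in Section 3.3.

### 3.1 Arms and agents

There are $K$ arms, $N$ agents, and $T\ge2$ time slots. Arm $k$ has capacity $m^k\in\{1,\dots,N\}$, and $M=\sum_k m^k$. Agent $n$ is eligible for a set $S_n$ of arms, and some $S_n$ has at least two elements.

The *profile* $\mathcal S=(S_1,\dots,S_N)$ is *laminar* if any two of its sets are nested or disjoint, and *crossing* otherwise. It is a *VIP profile* if every $S_n$ is either the set of all arms or one fixed subset of common arms.

An *assignment* $a$ gives each agent an arm $a(n)\in S_n$ within the capacities. We consider only capacities for which an assignment exists, so $M\ge N$. The platform chooses an assignment $a_t$ in slot $t$. As in [1], paying each arm exactly the total cost of its assigned agents, split equally, makes $a_t$ a Nash equilibrium.

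Agent $n$ then generates net revenue $X_t^{a_t(n)}$, which the platform observes. The vectors $X_t\in[0,1]^K$ are i.i.d. over time, with unknown marginal laws $F^k$ and arbitrary correlation across arms. Unlike [1], we take revenues to be bounded and capacities to be known, and we assign every agent.

### 3.2 Risk criteria

Let $\mathcal P$ be the set of laws on $[0,1]$, identified with their distribution functions, and let $\delta_x$ be the point mass at $x$. Put $\|F-G\|=(\int_0^1(F-G)^2dx)^{1/2}$.

A *criterion* is an $L$-Lipschitz function $U:\mathcal P\to\mathbb R$, with larger values preferred. This includes every Wasserstein-1 Lipschitz function. Convexity and concavity always refer to mixtures of laws. The criterion is *quasiconcave* if all sets $\{U\ge w\}$ are convex.

**Definition 1.** *A criterion is responsive if there are $\kappa>0$ and a difference $e$ of two finitely supported laws such that*
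$$U(F+se)\ge U(F)+\kappa s\quad\text{whenever } s\ge0 \text{ and } F,\,F+se\in\mathcal P .$$

In words, some fixed substitution of outcomes always helps, such as replacing revenue 0 by revenue 1.

### 3.3 Platform's objective

Let $\hat F_n$ be the empirical law of the $T$ revenues of agent $n$. A policy $\pi$ has value
$$\eta_\pi=T\sum_n\mathbb E\,U(\hat F_n).$$
For $U=\rho\cdot\text{mean}-\text{variance}$, this is objective (7)–(8) of [1]. We compare with the best fixed assignment and with the optimal policy that knows the laws:
$$Reg^{fix}=\max_a\eta_a-\eta_\pi\ \le\ Reg^{opt}=\sup_{\pi'}\eta_{\pi'}-\eta_\pi .$$

The minimax regrets $R^{fix}(U,\mathcal S)$ and $R^{opt}(U,\mathcal S)$ are obtained by taking $\max_{\text{capacities}}\inf_\pi\sup_{\text{laws}}$. We call a minimax regret *fast* if it is $O(\sqrt{T\log T})$ and *slow* if it is $\Omega(T^{2/3})$.

## 4 REDUCTION TO FRACTIONAL ASSIGNMENTS

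Identify each assignment with its 0–1 matrix, and let $\mathcal Q$ be the convex hull of these matrices. By integrality of the transportation polytope, $\mathcal Q$ consists of the nonnegative matrices supported on eligible pairs, with row sums 1 and column sums at most $m^k$. Define
$$W(q)=\sum_nU\Big(\sum_kq_{nk}F^k\Big),\qquad W^{fix}=\max_aW(a),\qquad W^{opt}=\max_{q\in\mathcal Q}W(q).$$

**Proposition 1.** *For any policy, let $q_t$ be the matrix of $a_t$, or alternatively its conditional expectation given the past. Let $\bar q=\frac1T\sum_tq_t$. For $\bullet\in\{fix,opt\}$,*
$$\big|Reg^\bullet-T\,\mathbb E[W^\bullet-W(\bar q)]\big|\le2LN\sqrt T .$$

**Remark:** Proofs are collected in the Appendix. Proposition 1 shows that only the share of time each agent spends on each arm matters. An early mistake can therefore remain costly after it has been corrected.

## 5 ARBITRARY ELIGIBILITY: OPTIMISTIC PLANNING

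### 5.1 Notations

Put $\Lambda=\log(2KT)$. Let $\tau_t^k$ count the slots before $t$ in which arm $k$ was occupied, and set $\beta_t^k=\min\{1,\sqrt{\Lambda/\tau_t^k}\}$. Let $\mathcal B_t^k\subseteq\mathcal P$ be the closed ball of radius $\beta_t^k$ around the empirical law of arm $k$. For an unobserved arm, $\mathcal B_t^k=\mathcal P$. These balls are compact.

### 5.2 Algorithm design

> **Algorithm 1: Optimistic planning with parameter $\tau\le T$**
> 1. In slot $t\le\tau$, maximize $\sum_nU(\sum_kq_{nk}G^k)$ over $q\in\mathcal Q$ and $G^k\in\mathcal B_t^k$. Call the maximizing matrix $q_t$.
> 2. Draw an assignment with mean $q_t$, and record $w_t=\sum_{n,k}q_{t,nk}\beta_t^k$.
> 3. After slot $\tau$, keep drawing assignments from the matrix with the smallest recorded $w_t$.

### 5.3 Regret upper bound

**Theorem 1.** *For every criterion and profile, Algorithm 1 with a suitable $\tau$ satisfies*
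$$Reg^{opt}=O\big(L(M\Lambda)^{1/3}(NT)^{2/3}\big).$$
*If $U$ is concave, then $\tau=T$ gives $Reg^{opt}\le9L\sqrt{MNT\Lambda}$.*

**Remark:** Every slow case therefore has minimax regret $\tilde\Theta(T^{2/3})$.

## 6 LAMINAR ELIGIBILITY: LEAST ELIGIBLE AGENT FIRST

### 6.1 The serial rule

Number the agents so that $|S_1|\le\dots\le|S_N|$. Given indices $z\in\mathbb R^K$, the *serial rule* gives each agent in turn an eligible arm of highest index that still has a free place. Let $v_n(z)$ be the index of the arm that agent $n$ receives.

**Proposition 2.** *For a laminar profile:*

*i) the serial rule produces an assignment that maximizes $\sum_nz^{a(n)}$;*

*ii) each $v_n(z)$ is independent of tie-breaking and is nondecreasing in every coordinate of $z$.*

**Remark:** Part ii) says that optimism about the arms is optimism for *each agent separately*. In the example of Section 1.1, no optimal rule has this property, because raising the index of $B$ removes worker 1 from $A$.

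### 6.2 Algorithm design

> **Algorithm 2: Optimistic serial rule**
> 1. In slot $t$, compute $z_t^k=\max\{U(G):G\in\mathcal B_t^k\}$ for every arm.
> 2. Assign the agents by the serial rule with indices $z_t$.

### 6.3 Regret upper bound

**Theorem 2.** *If the profile is laminar and $U$ is quasiconcave, Algorithm 2 satisfies $Reg^{fix}\le9L\sqrt{MNT\Lambda}$. If $U$ is also convex, the same bound holds for $Reg^{opt}$.*

**Remark:** The total objective $W$ need not be quasiconcave. The proof applies quasiconcavity to one agent at a time.

## 7 CROSSING ELIGIBILITY: CLASSIFICATION AGAINST FIXED ASSIGNMENTS

The next theorem shows that Theorems 1 and 2 cover every fast case.

**Theorem 3.** *Let $U$ be responsive and let $\mathcal S$ be any profile. Then $R^{fix}(U,\mathcal S)$ is fast if*

*i) $U$ is concave, or*

*ii) $U$ is quasiconcave and $\mathcal S$ is laminar.*

*In every other case it is slow. For crossing profiles, the same classification holds for $R^{opt}$.*

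**Remark:** One crossing pair suffices, whatever the other agents can do. The lower bound holds even if the platform observes all arms in every slot. For criteria that are not quasiconcave, responsiveness is not needed.

**Proposition 3.** *Let $U$ be responsive and not concave. There are constants $c_0,T_0>0$, depending only on $U$, with the following property. For all integers $h,J\ge1$ and $T\ge T_0J$, some system with $N=2h$ and $M=h(J+2)$ forces every policy to have worst-case regret*
$$Reg^{fix}\ge c_0M^{1/3}(NT)^{2/3}.$$

**Remark:** The first bound of Theorem 1 is thus tight in $M$, $N$, and $T$, up to the logarithm.

## 8 VIP ELIGIBILITY: CLASSIFICATION AGAINST THE OPTIMAL POLICY

It remains to consider laminar profiles when the benchmark may share arms over time.

**Theorem 4.** *For a responsive criterion $U$, the following are equivalent:*

*i) $R^{opt}(U,\mathcal S)$ is fast for every laminar profile;*

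*ii) $R^{opt}(U,\mathcal S)$ is not slow for any VIP profile with four arms;*

*iii) either $U$ is concave, or $U(F)=\varphi(\int u\,dF)$ for a continuous function $u$ and an increasing convex function $\varphi$.*

**Remark:** The main step treats criteria that are neither convex nor concave. We build a system in which one common arm is harmful in small amounts but enables a profitable rearrangement when used heavily. Near the break-even point, the platform must pay a constant price for each sample that helps it decide.

Call $U$ *risk-averse* if $U(\delta_x)=x$ for all $x$, and $U(F)\le\int x\,dF$ with strict inequality for some $F$. Call it *cash-additive* if shifting a law by $h$ within $[0,1]$ adds $h$ to its score.

**Corollary 1.** *Let $U$ be responsive and risk-averse. Then every crossing profile is slow. Moreover, $R^{opt}$ is fast on all VIP profiles if and only if*
$$U(F)=u^{-1}\Big(\int u\,dF\Big)$$
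*for a continuous, strictly increasing, concave $u$. If $U$ is cash-additive, this holds if and only if $U$ is entropic:*
$$U(F)=-\tfrac1\gamma\log\int\exp(-\gamma x)\,dF(x)\qquad\text{for some }\gamma>0.$$

## 9 EVALUATION OF COMMON CRITERIA

Table 1 applies the classification to standard criteria, all of which are Lipschitz.

**Table 1: Minimax regret, up to logarithmic factors**

| Criterion | Any laminar profile, $R^{fix}$ | Worst VIP profile, $R^{opt}$ | Any crossing profile |
|---|---|---|---|
| Mean, or any concave $U$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Entropic risk | $\sqrt T$ | $\sqrt T$ | $T^{2/3}$ |
| Expectile, level $0<\alpha<1/2$ | $\sqrt T$ | $T^{2/3}$ | $T^{2/3}$ |
| MV, conditional value at risk (CVaR) | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |

The entries $\sqrt T$ are upper bounds, and the entries $T^{2/3}$ are tight.

Entropic risk is responsive with $e=\delta_1-\delta_0$, so Corollary 1 applies.

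The expectile is the root $z$ of $\alpha\mathbb E(X-z)^+=(1-\alpha)\mathbb E(z-X)^+$. It is responsive with the same $e$, and it is quasiconcave because its upper level sets are half-spaces. It is risk-averse and cash-additive. Being positively homogeneous, it is not entropic.

MV is not quasiconcave, since mixing two laws with equal MV and different means lowers the score. The same holds for CVaR, using laws with equal CVaR and different unique quantiles.

## 10 CONCLUSIONS

We showed that the cost of risk awareness in a MAMAB depends jointly on the criterion and on the eligible sets. A risk-averse platform with crossing sets has regret of order $T^{2/3}$. With laminar sets, square-root regret against the optimal policy is guaranteed exactly for expected-utility certainty equivalents. Two questions remain open: the classification of non-responsive quasiconcave criteria, and which individual laminar profiles have slow $R^{opt}$ when a quasiconcave criterion fails Theorem 4 iii).

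## APPENDIX: PROOFS

### A. Upper bounds

**Proof of Proposition 1.** For fixed $n$ and $x$, the variables
$$\mathbf 1\{X_t^{a_t(n)}\le x\}-\sum_kq_{t,nk}F^k(x)$$
are martingale differences bounded by 1. Integrating over $x$ gives $\mathbb E\|\hat F_n-\sum_k\bar q_{nk}F^k\|^2\le1/T$. Hence every policy satisfies $|\eta_\pi-T\,\mathbb EW(\bar q)|\le LN\sqrt T$. Apply this to the learner and to the benchmark, noting that independent draws realize any $q\in\mathcal Q$. ∎

**Two estimates.** The observations of an arm are i.i.d., because each assignment precedes the corresponding draw. By [16], the empirical distribution function of $j$ samples has uniform error above $\beta$ with probability at most $2\exp(-2j\beta^2)$. So the *good event*, that $F^k\in\mathcal B_t^k$ for all $k$ and $t$, has probability at least $1-1/T$. Since $W$ varies by at most $LN$, its complement contributes at most $LN$ to the regret.

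Next, for every $\tau\le T$,
$$\sum_{t\le\tau}\sum_n\beta_t^{a_t(n)}\le3\sqrt{MN\tau\Lambda}.\tag{1}$$
To see this, let $n_0,n_1,\dots$ be the successive positive loads of arm $k$, with total $P^k$. Since $n_1+\dots+n_j\le jm^k$, we have $\sum_{j\ge1}n_j/\sqrt j\le2\sqrt{m^kP^k}$. The first loads of all arms total at most $\min\{M,N\tau\}$. Cauchy–Schwarz and $\sum_kP^k=N\tau$ give (1).

**Proof of Theorem 1.** On the good event, the optimistic maximum is at least $W^{opt}$. Thus $W(q_t)\ge W^{opt}-2Lw_t$ for $t\le\tau$. By (1), $\mathbb E\sum_{t\le\tau}w_t\le3\sqrt{MN\tau\Lambda}$.

If $U$ is concave and $\tau=T$, then $W(\bar q)\ge\frac1T\sum_tW(q_t)$. Proposition 1 gives
$$Reg^{opt}\le6L\sqrt{MNT\Lambda}+LN+2LN\sqrt T\le9L\sqrt{MNT\Lambda}.\tag{2}$$

In general, if $q_s$ is the retained matrix, then $W(\bar q)\ge W(q_s)-LN\tau/T$. Therefore
$$Reg^{opt}\le LN\tau+6LT\sqrt{MN\Lambda/\tau}+3LN\sqrt T .$$
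Take $\tau=\lceil(M\Lambda/N)^{1/3}T^{2/3}\rceil$. If this exceeds $T$, the trivial bound $LNT$ suffices. ∎

**Proof of Proposition 2.** For now, let an agent who finds no free place stay unassigned. Fix a threshold $w$ and put $H=\{k:z^k\ge w\}$. Write $m(\cdot)$ for the total capacity of a set of arms. Let $h_n$ be the number of free places in $H\cap S_n$ at the turn of agent $n$. The agent receives an arm of $H$ exactly when $h_n\ge1$.

*Part ii).* The set of any earlier agent is contained in $S_n$ or disjoint from it. For each inclusion-maximal earlier set contained in $S_n$, take the last earlier agent with that set. Call these agents $P(n)$.

Their sets are disjoint. No agent between $i\in P(n)$ and $n$ is eligible for an arm of $S_i$, and no earlier agent is eligible for the remaining arms of $S_n$. Hence
$$h_n=m\Big((H\cap S_n)\setminus\bigcup_{i\in P(n)}S_i\Big)+\sum_{i\in P(n)}(h_i-1)^+ .$$
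By induction, $h_n$ depends only on $H$ and is nondecreasing in $H$. Raising $z$ enlarges $H$ for every threshold, which proves ii).

*Part i).* Let $Z$ be the union of the sets $S_n$ with $h_n=0$. All places in $H\cap Z$ are taken, and they are taken by agents whose sets lie in $Z$. Every agent whose set does not lie in $Z$ receives an arm of $H$. So the rule places at least
$$m(H\cap Z)+|\{n:S_n\not\subseteq Z\}|$$
agents in $H$, and no assignment can place more. Taking $H$ to be all arms shows that everyone is assigned. Integrating over $w$ proves i). ∎

**Proof of Theorem 2.** Put $z_*=(U(F^k))_k$. By Proposition 2 i), $\sum_nv_n(z_*)=W^{fix}$.

Let $G_{n,t}$ attain the index of arm $a_t(n)$. On the good event $z_t\ge z_*$, so Proposition 2 ii) gives $U(G_{n,t})\ge v_n(z_*)$ for all $t$. By quasiconcavity, $U(\frac1T\sum_tG_{n,t})\ge v_n(z_*)$. Therefore
$$U\Big(\sum_k\bar q_{nk}F^k\Big)\ge v_n(z_*)-\frac{2L}T\sum_t\beta_t^{a_t(n)}.$$
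Sum over $n$, apply (1), and conclude as in (2). If $U$ is convex, then so is $W$, and $W^{opt}=W^{fix}$. ∎

### B. Lower bounds against fixed assignments

From now on, $\Omega$ is the open simplex of laws whose support is exactly a finite set $\mathcal X$. When $U$ is responsive, $\mathcal X$ includes the support of $e$. Finitely supported laws are dense in $\mathcal P$. So we can choose $\mathcal X$ such that each of concavity, convexity, and quasiconcavity that fails on $\mathcal P$ also fails on $\Omega$. By Rademacher's theorem, $U$ is differentiable almost everywhere on $\Omega$.

Our instances have independent arms, with laws in a compact subset of $\Omega$. On such a set, $\mathrm{KL}(F,G)=O(\|F-G\|^2)$. We take $\bar q$ to be the realized average assignment. We use the Bretagnolle–Huber inequality [17, Theorem 14.2]: for any event $E$,
$$\mathbb P_1(E)+\mathbb P_2(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P_1,\mathbb P_2)).\tag{3}$$
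For a segment with endpoints $F_0,F_1$, write $F_p=(1-p)F_0+pF_1$.

**Lemma 1.** *If $U$ is not concave, there are $c>0$ and differentiability points $F_0,F_1\in\Omega$ such that $U(F_1)>U(F_0)$ and*
$$U(F_p)\le(1-p)U(F_0)+pU(F_1)-cp(1-p)\qquad(0\le p\le1).\tag{4}$$
*If $U$ is not quasiconcave, we can instead have (4) with $U(F_1)=U(F_0)$.*

*Proof.* Take a segment on which the property fails. By Fubini's theorem, after a small translation $U$ is differentiable at almost every point of the segment.

In the first case, let $r$ be $U$ minus a nonconstant affine function close to its chord. In the second case, let $r=U$. In both cases $r$ is smaller at some interior point $x_*$ than at both ends.

A Lipschitz function of one variable maps null sets, and the set where its derivative vanishes, to null sets. So we can choose a level $w$, strictly between $r(x_*)$ and both end values, such that $U$ is differentiable and $r'\ne0$ wherever $r=w$. Take the nearest points on either side of $x_*$ at which $r=w$. Between them $r<w$, and $r'$ is nonzero at both. This gives (4), and we label the two points in order of their scores. ∎

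**Lemma 2.** *Let $F_0,F_1$ be as in Lemma 1. Suppose all laws lie in $\Omega$, the law of one arm $A$ is within $2\varepsilon$ of $F_1$, and all others are within $2\varepsilon$ of $F_0$. Put $p_n=q_{nA}$. Then, uniformly in $q$ and the laws, as $\varepsilon\to0$,*
$$W(q)\le\sum_{n,k}q_{nk}U(F^k)-\frac c2\sum_np_n(1-p_n)+N\,o(\varepsilon).$$

*Proof.* Fix $n$, write $p=p_n$, and let $d=U(\sum_kq_{nk}F^k)-\sum_kq_{nk}U(F^k)$. Let $d_0$ be the same quantity for the unperturbed laws. Then $d_0\le-cp(1-p)$ and $|d-d_0|\le4L\varepsilon$. This suffices if $cp(1-p)\ge8L\varepsilon$.

Otherwise $p$ or $1-p$ is $O(\varepsilon)$. If $p=O(\varepsilon)$, the perturbation changes each of the two terms of $d$ by
$$\nabla U(F_0)\cdot\sum_{k\ne A}q_{nk}(F^k-F_0)+o(\varepsilon).$$
So $d=d_0+o(\varepsilon)$. If $1-p=O(\varepsilon)$, use differentiability at $F_1$ in the same way. ∎

The *pattern* of an assignment is the set of agents that it places on $A$.

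**Lemma 3.** *Fix a system and $\gamma>0$. Suppose that for all small $\varepsilon$ there are two instances as in Lemma 2, and a partition of the patterns into $\Pi_1,\Pi_2$, with the following property: in instance $i$, every assignment with pattern in $\Pi_i$ has $W(a)\le W^{fix}-\gamma\varepsilon$. Then $R^{fix}$ is slow.*

*Proof.* Let $f_i$ be the fraction of slots with pattern in $\Pi_i$. The expected Hamming distance between the patterns of two independent uniformly chosen slots is $2\sum_np_n(1-p_n)$, and it is at least $2f_1f_2$. By Lemma 2, in instance $i$,
$$W^{fix}-W(\bar q)\ \ge\ \gamma\varepsilon f_i+\tfrac c2f_1f_2-o(\varepsilon)\ \ge\ c'\varepsilon\,\mathbf 1\{f_i\ge\varepsilon/2\}-o(\varepsilon),\tag{5}$$
where $c'=\min\{\gamma/2,c/8\}$.

Take $\varepsilon=T^{-1/3}$. Let $E$ be the event that at least half of the first $\lceil\varepsilon T\rceil$ patterns lie in $\Pi_1$. Then $f_1\ge\varepsilon/2$ on $E$, and $f_2\ge\varepsilon/2$ on $E^c$.

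Over these slots, the divergence between the instances is $O(\varepsilon^3T)=O(1)$, even if all arms are observed. By (3), (5), and Proposition 1, one of the instances has regret $\Omega(\varepsilon T)$. ∎

**Proof of Theorem 3.** The fast cases follow from Theorems 1 and 2. Two cases remain.

*Case 1: $U$ is not quasiconcave.* Use Lemma 1 with $U(F_0)=U(F_1)$. By (4), $\nabla U(F_1)\cdot(F_1-F_0)\ge c$.

Choose an agent with at least two eligible arms, and call one of them $A$. Give every arm capacity $N$. In the two instances, give $A$ the laws $F_1\pm\varepsilon(F_1-F_0)$, and give all other arms the law $F_0$. Keeping this agent off $A$ loses $\Omega(\varepsilon)$ in the first instance. Placing it on $A$ loses $\Omega(\varepsilon)$ in the second. Lemma 3 applies.

*Case 2: $U$ is not concave and $\mathcal S$ is crossing.* Relabel the agents so that $S_1$ and $S_2$ cross. Choose
$$A\in S_1\cap S_2,\qquad B\in S_1\setminus S_2,\qquad C\in S_2\setminus S_1 .$$
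Let $Y$ be the set of agents eligible for $A$, and let $Y_0$ be the set of those eligible for all three arms. Set $m^A=|Y|-|Y_0|-1\ge1$, and give all other arms capacity $N$.

Use Lemma 1 with $\sigma=U(F_1)-U(F_0)>0$. Give $A$ the law $F_1$. Give the law $F_0+\varepsilon e$ to $B$ in instance 1, and to $C$ in instance 2. All remaining laws are $F_0$. Put $\Delta=U(F_0+\varepsilon e)-U(F_0)\in[\kappa\varepsilon,L\varepsilon]$.

In instance 1, the best assignment with a feasible pattern $P$ has value
$$NU(F_0)+\sigma|P|+\Delta\,|\{n\notin P:B\in S_n\}|.$$
The pattern $Y\setminus(Y_0\cup\{1\})$ is feasible and fills $A$. Every member of $Y$ that it omits is eligible for $B$. The same statements hold in instance 2, with agent 2 and arm $C$.

A pattern that does not fill $A$ therefore loses at least $\sigma-N\Delta$ in both instances. A pattern that fills $A$ omits $|Y_0|+1$ members of $Y$. One of them is ineligible for $B$ or for $C$, so the pattern loses at least $\Delta$ in the corresponding instance. Lemma 3 applies.

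The claim about $R^{opt}$ follows from $R^{fix}\le R^{opt}$ and Theorem 1. ∎

**Proof of Proposition 3.** Consider a block with unit capacities, $S_1=\{A,B_1,\dots,B_J\}$, and $S_2=\{A,C\}$. Take $F_0,F_1$ as in Case 2, and set $\varepsilon=(J/T)^{1/3}$, which is small when $T_0$ is large.

In instance 0, arm $A$ has law $F_1$, arm $C$ has law $F_0+\varepsilon e$, and each $B_j$ has law $F_0$. Instance $j\ge1$ changes only $B_j$, to $F_0+2\varepsilon e$. Keeping agent 1 off $A$ loses at least $\kappa\varepsilon$ in instance 0. Placing it on $A$ loses at least $\kappa\varepsilon$ in every instance $j\ge1$. Thus (5) holds, uniformly in $J$.

At most one $B_j$ is observed in each slot. Over the first $\lceil\varepsilon T\rceil$ slots, the chain rule therefore bounds the average of $\mathrm{KL}(\mathbb P_0,\mathbb P_j)$ over $j$ by $O(\varepsilon^3T/J)=O(1)$.

Draw instance 0 with probability $1/2$, and otherwise draw $j$ uniformly. By (3), Jensen's inequality, and (5), the expected value of $W^{fix}-W(\bar q)$ is $\Omega(\varepsilon)$.

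Now take $h$ disjoint blocks with independent instances. Their losses add, and for each block the others supply only independent randomness. Proposition 1 gives regret $\Omega(h\varepsilon T)$, which is the claimed order. ∎

### C. Lower bounds against the optimal policy

Fix an instance with laws in $\Omega$, and an arm $C$ that some assignment leaves empty. Define
$$s(q)=\sum_nq_{nC},\qquad W_*=\max\{W(q):s(q)=0\}.$$

**Lemma 4.** *Let $U$ be responsive, and let $\theta_0>0$ satisfy $F^C-2\theta_0e\in\Omega$. Then $R^{opt}$ is slow if the following hold:*

*(a) $W(q)\le W_*+o(s(q))$ uniformly as $s(q)\to0$;*

*(b) $W(q)\le W_*+\kappa\theta_0s(q)$ for all $q$;*

*(c) $W(q)>W_*$ for some $q$.*

*Proof.* Let $W_\theta$ be the objective when $F^C$ is replaced by $F^C-\theta e$. Responsiveness gives
$$W_\theta(q)-W_{\theta'}(q)\ge\kappa(\theta'-\theta)s(q)\qquad(0\le\theta\le\theta'\le2\theta_0).\tag{6}$$
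Let $\theta_*$ be the least $\theta\ge0$ with $\max_qW_\theta(q)=W_*$. By continuity, (b), and (c), it exists and $0<\theta_*\le\theta_0$.

By (a) and (6), there are $s_0,c_1>0$ such that
$$W_\theta(q)\le W_*-c_1s(q)\qquad\text{if }\theta\ge\theta_*/2\text{ and }s(q)\le s_0.\tag{7}$$
For $\theta$ just below $\theta_*$, every maximizer of $W_\theta$ thus has $s(q)>s_0$. By compactness, some $q^*$ has $s(q^*)\ge s_0$ and $W_{\theta_*}(q^*)=W_*$.

Take $\varepsilon=T^{-1/3}$ and consider two instances.

- For $\theta=\theta_*+\varepsilon$, the optimum is $W_*$. By (6) and (7), every $q$ loses at least $\min\{c_1s(q),\kappa s_0\varepsilon\}$.
- For $\theta=\theta_*-\varepsilon$, the optimum is at least $W_*+\kappa s_0\varepsilon$. Every $q$ with $s(q)\le s_0$ loses at least $\kappa s_0\varepsilon$.

Let $E$ be the event that $C$ is occupied in more than $\varepsilon T$ slots. On $E$ we have $s(\bar q)>\varepsilon$, so the loss in the first instance is $\Omega(\varepsilon)$. On $E^c$ we have $s(\bar q)\le N\varepsilon\le s_0$ for large $T$, so the loss in the second instance is $\Omega(\varepsilon)$.

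The event $E$ is determined by the policy's randomness, the other arms, and the first $\lfloor\varepsilon T\rfloor$ samples of $C$. The divergence of these data is $O(\varepsilon^3T)=O(1)$. Apply (3) and Proposition 1. ∎

**Lemma 5.** *A responsive criterion that is convex and quasiconcave has the form $\varphi(\int u\,dF)$, with $u$ continuous and $\varphi$ strictly increasing and convex.*

*Proof.* Let $g$ be a subgradient at $F\in\Omega$. Responsiveness gives $g\cdot e\ge\kappa$.

Suppose $g\cdot v=0$ and $F\pm v\in\Omega$. Then $U(F\pm v)\ge U(F)$. If $U(F+v)>U(F)$, both points $F\pm(v-se)$ would score above $F$ for small $s>0$, contradicting quasiconcavity. Thus $U(F+v)=U(F)$, and $g$ is also a subgradient at $F+v$. For any subgradient $g'$ at $F'$, monotonicity of subgradients now yields
$$g'\cdot v\le(g'-g)\cdot(F'-F).$$

Fix a compact segment in $\Omega$ and a sufficiently small direction $w$. Taking $v=\pm(w-\frac{g\cdot w}{g\cdot e}e)$ gives, for all $F,F'$ on the segment,
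$$\Big|\frac{g'\cdot w}{g'\cdot e}-\frac{g\cdot w}{g\cdot e}\Big|\le\frac1\kappa(g'-g)\cdot(F'-F).$$
Sum this inequality over $J$ equal pieces of the segment. The right side telescopes to $O(1/J)$. Letting $J\to\infty$, we find that all subgradients on $\Omega$ are positive multiples of one functional $g_0$ with $g_0\cdot e=1$.

Hence $U$ is a convex function of $g_0$, with slopes in $[\kappa,L]$, on $\Omega$ and on its closure. The normalization makes $g_0$ consistent as $\mathcal X$ grows. With $u(x)=g_0\cdot(\delta_x-\delta_0)$, we obtain $U(F)=\varphi(\int u\,dF)$ for every finitely supported $F$. Finally, $u(x)=\varphi^{-1}(U(\delta_x))$ is continuous, so the identity extends to $\mathcal P$. ∎

**Proof of Theorem 4.** Theorems 1 and 2 show that iii) implies i), and i) clearly implies ii).

Suppose iii) fails. If $U$ is not quasiconcave, Theorem 3 shows that ii) fails. Otherwise, by Lemma 5, $U$ is quasiconcave but neither convex nor concave on a suitable $\Omega$. We construct a system satisfying Lemma 4, with common arms $A,C$ and VIP arms $B,D$.

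Call a segment in $\Omega$ *wavy* if $U$ is strictly above its chord somewhere and strictly below it somewhere else.

***Case 1: some segment is wavy.***

*Step 1: geometry.* Take a maximal open interval $(x_1,x_2)$ on which $U$ is below its concave envelope on this segment. On that interval the envelope agrees with an affine function $\lambda$, and $\lambda\ge U$ on the whole segment.

The interval is not the whole segment, because $U$ exceeds its chord somewhere. The slope of $\lambda$ is nonzero by quasiconcavity. We can therefore shorten the segment and parametrize it as $(F_x)_{0\le x\le1}$ so that:

- $\lambda$ is increasing;
- $x_1$ and $x_2$ are rational, and at least one of them lies in $(0,1)$.

Put $r(x)=U(F_x)-\lambda(x)\le0$. This function vanishes at $x_1$ and $x_2$ and is negative between them.

Fix $x_*\in(x_1,x_2)$. For small $\zeta>0$, let $y$ be the first point after $x_*$ with $r(y)=-\zeta$. Then $r\le-\zeta$ on $[x_*,y]$, and $y-x_*$ stays bounded away from zero as $\zeta\to0$. Choose $x\in(x_1,y)$ close to $x_1$ so that $r(x)>-\zeta$ and
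$$n_0(y-x)=j(x_2-x_1)\tag{8}$$
for some positive integers $n_0,j$.

*Step 2: the system.* Take $n_0$ non-VIPs and $2V$ VIPs, where $V$ is large and $V(x_1+x_2)$ is an integer.

| Arm | $A$ | $C$ | $B$ | $D$ |
|---|---|---|---|---|
| Law | $F_y$ | $F_0$ | $F_0$ | $F_1$ |
| Capacity | $n_0$ | $n_0$ | $2V$ | $V(x_1+x_2)$ |

Under $q$, agent $n$ has law $F_{y_n}$ with $y_n=yq_{nA}+q_{nD}$. The capacities give $\sum_ny_n\le n_0y+V(x_1+x_2)$. Since $\lambda$ is increasing and $r\le0$,
$$W(q)\le n_0U(F_y)+VU(F_{x_1})+VU(F_{x_2})+\sum_{n\text{ non-VIP}}\big(r(y_n)+\zeta\big).\tag{9}$$
Equality holds if $A$ and $D$ are full and every VIP has $y_n\in\{x_1,x_2\}$.

When $s(q)=0$, all non-VIPs have $y_n=y$, and the last sum vanishes. Placing $V$ VIPs at each of $x_1$ and $x_2$ then attains the bound. So the first three terms of (9) add up to $W_*$.

*Step 3: the conditions of Lemma 4.* A non-VIP's term in (9) is always at most $\zeta$, and it is nonpositive if $q_{nC}\le y-x_*$. This proves (a). It also proves (b) once $\zeta\le\kappa\theta_0(y-x_*)$. We can arrange this because $\theta_0$ depends only on $F_0$.

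For (c), move every non-VIP to $y_n=x$. This frees capacity $n_0(y-x)/y$ on $A$. Give $V-j$ VIPs the target $x_1$, and give the other $V+j$ the target $x_2$. Divide the freed capacity equally within one of these groups whose target lies in $(0,1)$. For large $V$, every VIP can complete its row with $B$ and $D$ to reach its target.

By (8), arm $D$ is then exactly full. Equality holds in (9), so $W(q)=W_*+n_0(r(x)+\zeta)>W_*$.

***Case 2: no segment is wavy.***

*Step 1: $U$ is convex or concave on each line.* For affine $\lambda$, the function $U-\lambda$ cannot take four alternating signs along a line. Otherwise the segment between zeros at the first and third sign changes would be wavy.

Suppose $U$ lies on or below the chord of a segment but is not convex there. Then some $U-\lambda$ takes the signs $-,+,-$ on the segment. It must be nonpositive at both ends, so $U\le\text{chord}\le\lambda$ throughout. This is a contradiction. In the same way, $U$ is concave on any segment where it lies on or above the chord.

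*Step 2: a tangent plane that crosses the graph.* Consider the points of $\Omega$ at which an affine minorant of $U$ touches $U$, and the points at which an affine majorant does. Both sets are relatively closed, because $U$ is Lipschitz. They are disjoint, because $U$ is not affine. Neither is all of $\Omega$, because $U$ is neither convex nor concave.

Since $\Omega$ is connected, their complement is a nonempty open set. It contains a differentiability point $F$. Let $\lambda$ be the tangent affine function at $F$, and put $r=U-\lambda$. Then $r$ takes both signs.

By Step 1, $r$ does not change sign on any line through $F$. So $r\le0$ on an open double cone $\mathcal C_-$ with apex $F$, and $r\ge0$ on another such cone $\mathcal C_+$ (both within $\Omega$). Responsiveness gives $\nabla\lambda\ne0$. Choose a direction $v$ in $\mathcal C_-$ with $\nabla\lambda\cdot v=1$.

*Step 3: arbitrarily close to $F$, there are points $G$ with $r(G)>0$ and $\lambda(G)<\lambda(F)$.* If not, $r$ vanishes on a nonempty open set $O$, namely the intersection of $\mathcal C_+$ with a small open half-ball.

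Take a segment whose endpoints give $r$ opposite signs, and let $Z$ be a zero of $r$ on it. For $H\in O$, Step 1 forces $r=0$ on $[H,Z]$. Thus $r$ vanishes on the open set $Z+t(O-Z)$ for every $0<t\le1$.

Translate the segment by $t(H-Z)$, with $t$ small. On the translate, $r$ takes both signs and vanishes on a subinterval. No convex or concave function does this, which contradicts Step 1.

*Step 4: the system.* Take such a point $G$, and put $b=\lambda(F)-\lambda(G)>0$. Use one non-VIP and $2V$ VIPs.

| Arm | $A$ | $C$ | $B$ | $D$ |
|---|---|---|---|---|
| Law | $F$ | $G$ | $F-bv$ | $F+bv$ |
| Capacity | $1$ | $1$ | $2V$ | $V$ |

Under $q$, agent $n$ has law $H_n=F+t_nv+q_{nC}(G-F)$ with $|t_n|\le b$. The values of $\lambda-\lambda(F)$ on $A,C,B,D$ are $0,-b,-b,b$. Hence
$$W(q)\le NU(F)+\sum_nr(H_n),\tag{10}$$
with equality if $A$ and $D$ are full.

When $s(q)=0$, every $r(H_n)$ is nonpositive, and it is feasible to give all agents the law $F$. So $W_*=NU(F)$.

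*Step 5: the conditions of Lemma 4.* If $|t_n|$ exceeds a large constant multiple of $q_{nC}$, then $H_n\in\mathcal C_-$ and $r(H_n)\le0$. Otherwise $\|H_n-F\|=O(q_{nC})$, and differentiability gives $r(H_n)=o(q_{nC})$. This proves (a).

Since $r$ is $2L$-Lipschitz and $r(F+t_nv)\le0$, we have $r(H_n)\le2Lq_{nC}\|G-F\|$. One value of $\theta_0$ works for all $G$ near $F$. So (b) holds when $G$ is close enough to $F$.

For (c), place the non-VIP on $C$. Let each VIP use $D$ with weight $1/2$, use $A$ with weight $1/(2V)$, and use $B$ otherwise. Equality holds in (10), and
$$W(q)=W_*+r(G)+2V\,r\Big(F+\frac b{2V}v\Big).$$
The last term tends to zero as $V\to\infty$, while $r(G)>0$. So (c) holds for large $V$.

In both cases, Lemma 4 gives a slow VIP profile with four arms. ∎

**Proof of Corollary 1.** If $U$ were concave, then $U(F)\ge\int U(\delta_x)\,dF=\int x\,dF$, contradicting risk aversion. Theorem 3 therefore gives the first claim.

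In Theorem 4 iii), the condition $U(\delta_x)=x$ forces $u=\varphi^{-1}$, which is increasing and concave. Conversely, any such $u$ has an increasing convex inverse. This gives the second claim.

Suppose $U$ is cash-additive. Then $u(\cdot+h)$ and $u$ define the same certainty equivalent on $[0,1-h]$. Testing on laws supported at the two endpoints shows that they are affinely related. Thus the right derivative satisfies $u'(x+h)=\alpha(h)u'(x)$ at interior points.

The monotone function $\log u'$ therefore has increments that depend only on $h$, so it is affine. Since $u$ is concave and $U$ is not the mean, $u'(x)$ is proportional to $\exp(-\gamma x)$ for some $\gamma>0$. This is entropic risk. ∎
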